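# When Does Stable Training Keep a Diffusion Model from Memorizing? A Symmetry of Single-Layer Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability of gradient descent regularizes two-layer ReLU networks only when their input patches have a favorable geometry. This paper shows that softmax attention behaves differently. We study one self-attention layer with bias-free projections, any number of heads and unbounded query and key weights, trained to denoise bounded data. An exact symmetry of the layer implies that no head can be silent on Gaussian-corrupted inputs. Three guarantees follow, with constants polynomial in the input size, the inverse noise level and the inverse step size. First, for every bounded data distribution, all parameters below the edge of stability have generalization gap $\tilde O(n^{-1/2})$, where $n$ is the number of training images. Second, for dequantized data and polynomially large $n$, the Hessian condition can be dropped. Multi-pass SGD obeys such a bound at every iterate, for up to $\exp(n^c)$ steps, provided its training loss stays bounded. Third, on high-entropy data, an ancestral sampler built from such layers reproduces only polylogarithmically many training images with probability $n^{-2}$ or more. It is essential that every token carries noise. With one constant token added, the same layer can memorize exponentially many random binary images at vanishing sharpness.

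## 1. Introduction

Liang et al. (2026a) recently proposed that patch-based diffusion models succeed because their architecture strengthens the implicit regularization of gradient descent. They analyze two-layer ReLU networks that act on patches and whose loss Hessian has top eigenvalue at most $2/\eta$, where $\eta$ is the step size. For small patches of spherical data, these networks generalize at a rate close to $n^{-1/6}$. If a hyperplane can cut off one patch of each training example, they can fit arbitrary labels.

That theory is still far from the models that motivate it. It treats scalar regression, assumes the Hessian condition in place of following the optimizer, and says nothing about generated samples. It also does not cover attention, which the authors list as an open problem. Is there a patch-based denoiser, expressive enough to memorize, for which stable training prevents memorization whatever the patch geometry?

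We show that a single softmax attention layer is such a denoiser. Stable memorization relies on units that respond to one example and are silent on the others. Attention heads cannot do this on noisy inputs. Write $z=x+\sigma\epsilon$ for a corrupted image and $g_i(z)$ for the attention-weighted average of patches that a head computes at position $i$. We construct a polynomial $\Psi_i(x,\epsilon)$ such that

$$\mathbb E_\epsilon\big[g_i(z)\,\Psi_i^\top\big]=I \tag{1}$$

for every image $x$ and every choice of query and key weights (Section 3). All heads therefore share a common component, and their contributions to the curvature add up.

The first consequence is that sharpness bounds the ordinary squared norm of the value and output weights, with no data-dependent weight function. Below the edge of stability, this gives a generalization gap of $\tilde O(n^{-1/2})$ for every bounded distribution and for clean-data, noise and velocity prediction (Section 4). The constant is polynomial in the patch dimension, the number of patches, $1/\sigma$ and $1/\eta$.

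Because (1) does not involve the attention pattern, it also lets us follow training while that pattern changes. Once the weights pass a polynomial threshold, a single SGD step makes the training loss large. For dequantized data and polynomially large $n$, multi-pass SGD thus cannot overfit without a loss spike, over horizons as long as $\exp(n^c)$ (Section 5). This result assumes nothing about the Hessian or about convergence.

The same norm bound limits how many training images a stochastic sampler can reproduce when the data have high entropy (Section 6). Finally, on random binary images, adding one noise-free token turns polynomial sample complexity below the edge of stability into exponential sample complexity (Section 7).

## 2. Related Work

**Edge of stability and data geometry.** Gradient descent typically operates at sharpness near $2/\eta$ (Cohen et al., 2021). For shallow ReLU networks this bounds a weighted path norm (Mulayoff et al., 2021; Qiao et al., 2024). We borrow from this work the device of testing the Hessian along a well-chosen direction. The weight vanishes on rarely active neurons, which causes a curse of dimensionality and permits stable interpolation (Liang et al., 2025; 2026c). The closest results to ours are the patch-based ones of Liang et al. (2026a;b). Under isotropy-type assumptions on the inputs, the Hessian trace is known to control parameter norms (Wu & Su, 2023; Ding et al., 2024). Our Hessian bound uses only the top eigenvalue and holds on every bounded dataset.

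**Memorization in diffusion models.** Diffusion models can emit training images (Carlini et al., 2023). Wu et al. (2025) show that large steps keep stable minima of one-dimensional ReLU denoisers away from the empirical score. Bonnaire et al. (2025) and Favero et al. (2025) find that memorization begins after a time proportional to $n$. Marion & Wu (2026) ask for a theory of step-size regularization that describes intermediate SGD iterates. Section 5 gives one for a single attention layer. Classical algorithmic stability bounds (Hardt et al., 2016) deteriorate over many passes at a constant step size.

**Prediction targets.** Li & He (2025) and Kang et al. (2026) relate the difficulty of noise prediction to the need to carry noise through the network. Our results concern overfitting and do not compare the approximation errors of different targets.

**Theory of attention.** Existing generalization bounds typically assume bounded weights (Edelman et al., 2022) or a good solution near initialization (Deora et al., 2024). The nearest precursor of (1) is due to Chen & Li (2024). They recover the sum of the value matrices approximately from an input–output correlation, for uniform Boolean inputs and nondegenerate heads. Our identity is exact, holds around every image and needs no nondegeneracy.

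**Attention sinks.** Heads in trained models become dormant by attending to a sink token (Xiao et al., 2024; Guo et al., 2024). Sagitova et al. (2026) and Ran-Milo (2026) study what the ability to switch a head off means for expressivity. We show that it also matters for implicit regularization.

## 3. No Attention Head Is Silent on Noisy Inputs

**Setup.** An image is a tuple $x=(x_1,\dots,x_J)$ of patches, or tokens, $x_j\in\mathbb R^m$ with $|x_j|\le R$. The training images $x^1,\dots,x^n$, $n\ge2$, are i.i.d. from a distribution $P$, and $P_n$ is their empirical measure. The network receives $z=x+\sigma\epsilon$, where $\sigma>0$ and $\epsilon$ is standard Gaussian. Its target is

$$y=ax+a'z,\qquad a\neq0 .$$

This covers the clean image, the noise and the velocity $\epsilon-x$. A residual connection can be absorbed into $a'$.

A head has a matrix $A\in\mathbb R^{m\times m}$, the product of its query and key matrices, and positional logit biases $c_{ij}\in\mathbb R$. It computes

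$$\alpha_{ij}(z)=\frac{\exp(z_i^\top Az_j+c_{ij})}{\sum_l\exp(z_i^\top Az_l+c_{il})},\qquad g_i(z)=\sum_{j=1}^J\alpha_{ij}(z)z_j .$$

The network is one multi-head layer (Vaswani et al., 2017),

$$f_\theta(z)_i=\sum_{h=1}^H O_hV_h\,g_{h,i}(z)\in\mathbb R^m. \tag{2}$$

The number of heads and their inner dimensions are arbitrary. The parameter $\theta$ contains all query, key, value and output matrices and all logit biases. We set

$$N(\theta)=\sum_h\big(\|O_h\|_F^2+\|V_h\|_F^2\big).$$

For a distribution $\mu$ on images, let $\|F\|_\mu^2=J^{-1}\,\mathbb E_{x\sim\mu,\epsilon}|F|^2$. The training and population losses are

$$\widehat{\mathcal L}(\theta)=\tfrac12\|f_\theta-y\|_{P_n}^2,\qquad \mathcal L(\theta)=\tfrac12\|f_\theta-y\|_P^2 .$$

Both are smooth in $\theta$. Finally, put

$$\rho^2=R^2+\sigma^2m,\qquad \kappa=\frac{7\sqrt J\rho}{\sigma^2},\qquad \Lambda=\max\{2,m,J,R,\sigma,\sigma^{-1},|a|,|a|^{-1},|a'|\}.$$

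Throughout, $C$ denotes a universal constant that may change between occurrences.

### 3.1. A Symmetry Shared by All Heads

Row $i$ of the attention matrix depends on $z$ only through the numbers $z_i^\top A(z_j-z_i)$. These do not change if we stretch $z_i$ and shrink all offsets $z_j-z_i$ by the same factor.

**Lemma 3.1 (Scaling symmetry).** *Let $X_i=\sum_{j=1}^J(2z_i-z_j)\cdot\nabla_{z_j}$. Every head satisfies*

$$X_ig_i=2z_i-g_i. \tag{3}$$

*Proof.* Let $\Phi_s(z)_j=e^sz_i+e^{-s}(z_j-z_i)$ for all $j$. Row $i$ of $\alpha$ is invariant under $\Phi_s$, so $g_i(\Phi_sz)=e^sz_i+e^{-s}(g_i(z)-z_i)$. Differentiate at $s=0$. ∎

### 3.2. The Output Reveals the Sum of the Heads' Matrices

Equation (3) is linear and has no parameters. Gaussian integration by parts (Stein, 1981) turns it into a statement about correlations. Define

$$D_i=(J-2)m+\frac1\sigma\sum_j(2z_i-z_j)\cdot\epsilon_j,\qquad \Psi_i=\frac{(D_i+1)\epsilon_i-z_i/\sigma}{2\sigma}.$$

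**Theorem 3.2 (Exact readout).** *Identity (1) holds for every head, image and position. For any heads $g_h$, matrices $W_h\in\mathbb R^{m\times m}$ applied tokenwise, and distribution $\mu$ on images,*

$$\Big\|\sum_hW_h\Big\|_F\le\kappa\,\Big\|\sum_hW_hg_h\Big\|_\mu. \tag{4}$$

The proof is in Appendix A. We mostly apply (4) to positive semidefinite $W_h$, for which the left side admits no cancellation.

For comparison, a ReLU unit satisfies $\mathbb E[(w\cdot z_i-t)_+\,\epsilon_i]=\sigma\,\mathbb P(w\cdot z_i>t)\,w$. The activation probability can be arbitrarily small, and it is one of the ingredients of the weight function of Liang et al. (2026a). In (1) its place is taken by the identity matrix.

## 4. Stability Bounds the Weights on Every Dataset

Call $\lambda(\theta)=\lambda_{\max}(\nabla^2\widehat{\mathcal L}(\theta))$ the *sharpness*. Following Qiao et al. (2024), $\theta$ is *below the edge of stability* (BEoS) if $\lambda(\theta)\le2/\eta$.

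**Theorem 4.1 (Sharpness and weight norm).** *For every dataset and every $\theta$,*

$$N(\theta)\le2m\kappa^2\,\lambda(\theta). \tag{5}$$

*Conversely, for every $\zeta>0$ there is a network $\theta'$, possibly with more heads, such that $f_{\theta'}=f_\theta$ and*

$$\lambda(\theta')\le J\rho^2N(\theta)+\rho\sqrt{2J\widehat{\mathcal L}(\theta)}+\zeta .$$

The proof is in Appendix B. Among functions of bounded loss, the BEoS condition therefore acts as a norm constraint on the value and output weights, up to polynomial factors. It does not bound the query and key weights, and no such bound is needed.

**Theorem 4.2 (Generalization for every patch geometry).** *Let $P$ be any distribution on images, and let $\eta,\delta\in(0,1]$. With probability at least $1-\delta$, every BEoS network (2), with any number of heads, satisfies*

$$|\mathcal L(\theta)-\widehat{\mathcal L}(\theta)|\le\frac{\Lambda^C}{\eta^2}\sqrt{\frac{\log(n/\delta)}n}.$$

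The proof is in Appendix C. The patches may be high-dimensional and may all lie on a sphere, which is the memorization regime of Liang et al. (2026a, Theorem 5.5). No bound on the network output is assumed.

## 5. SGD Cannot Overfit Without a Loss Spike

We now remove the Hessian condition.

**Algorithm.** The initialization $\theta_0$ is arbitrary but independent of the data and the batches. Step $t$ draws $b$ training images uniformly with replacement and corrupts them with fresh noise. The matrices $O_h,V_h$ take a gradient step of size $\eta$ on the batch average of $|f_\theta(z)-y|^2/(2J)$. The remaining parameters may be updated by any rule that does not use future batches, including SGD itself.

**Assumption 5.1 (Dequantized data).** For some $\tau\in(0,1]$ and all $v\in\mathbb R^{Jm}$, the total variation distance between $P$ and its translate by $v$ is at most $|v|/\tau$.

Adding independent uniform noise of width $w\le1$ to each pixel, once, gives any distribution this property with $\tau=w/\sqrt{Jm}$.

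**Theorem 5.2 (Generalization along the trajectory).** *There is a universal $C$ with the following property. Let Assumption 5.1 hold, let $\eta,\delta\in(0,1]$, $M\ge1$ and $T\ge3$, and put $\Gamma=\Lambda bM/(\tau\delta)$. Suppose that*

$$n\ge(\Gamma\eta^{-1}\log T)^C .$$

*Then, with probability at least $1-\delta$ over the data and the algorithm, every $t\le T$ with $\max_{s\le t+1}\widehat{\mathcal L}(\theta_s)\le M$ satisfies*

$$N(\theta_t)\le\frac{\Gamma^C}\eta,\qquad|\mathcal L(\theta_t)-\widehat{\mathcal L}(\theta_t)|\le\frac{\Gamma^C}{\eta^2}\sqrt{\frac{\log n}n}.$$

The proof is in Appendix D. For a small universal $c$ and $n$ polynomially large in $\Gamma$, the theorem allows any $\eta\in[n^{-c},1]$ and $T=\exp(n^c)$. The number of heads plays no role, and the only condition on the run concerns its training curve. We do not prove that the loss stays below $M$. The theorem says that any run in which it does stay below $M$ generalizes.

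The proof looks at the first iterate with large norm. By (4), a bounded loss forces $\sum_hO_hV_h$ to be bounded, whatever the attention patterns are. The first-order change of its trace in one step is $-\eta$ times the correlation of the residual with

$$\sum_h(O_hO_h^\top+V_h^\top V_h)\,g_h .$$

This is an attention layer with positive semidefinite matrices, so the symmetry forces it to be large. The residual is random enough to detect this, because the network is still too small to tell the training set from the population. The next iterate therefore has a large loss.

## 6. Stable Samplers Reproduce Few Training Images

A small average gap does not rule out copying many individual images. We now bound their number directly.

**Sampler.** Fix noise levels $\sigma_1>\dots>\sigma_{K+1}>0$ and one network $\theta^t$ for each $t\le K$, with target coefficients $a_t,a'_t$. Let $\hat x_t(z)$ be $(f_{\theta^t}(z)-a_t'z)/a_t$ with each token projected onto the ball of radius $R$. With $\beta_t=\sigma_{t+1}^2/\sigma_t^2$, the ancestral sampler (Ho et al., 2020) is

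$$Z_1\sim\mathcal N(0,\sigma_1^2I),\qquad Z_{t+1}=\beta_tZ_t+(1-\beta_t)\hat x_t(Z_t)+\sigma_{t+1}\sqrt{1-\beta_t}\,\xi_t,$$

where the $\xi_t$ are independent standard Gaussians. In this section, $\Lambda$ is the maximum of its values over all levels, of $K$, and of all $(1-\beta_t)^{-1}$.

Fix a radius $\varrho$. An image $x$ is *$\gamma$-extractable* if $\mathbb P(|Z_{K+1}-x|\le\varrho)\ge\gamma$. Let $p_\varrho$ be the supremum of the $P$-mass of balls of radius $\varrho$.

**Theorem 6.1 (Few images are extractable).** *Let $B\ge1$ and $\gamma,\delta\in(0,1/2]$. With probability at least $1-\delta$ over the training set, the following holds for every sampler with $\max_tN(\theta^t)\le B$. The number of $\gamma$-extractable training images is at most*

$$\frac{88\,n\,p_\varrho}{\gamma^2}+\Lambda^CB^2\log^2\frac B\gamma+2\log\frac1\delta .$$

The proof is in Appendix E. For BEoS networks we may take $B=\Lambda^C/\eta$ by (5), and Theorem 5.2 supplies $B$ for SGD iterates.

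Suppose that $p_\varrho\le n^{-5}$ and take $\gamma=n^{-2}$. The number of exceptional images then grows only as $\log^2n$, and the probability of copying any of the others is at most $1/n$. For uniform images in $\{\pm1\}^{Jm}$ and $\varrho=\sqrt{Jm}/2$, Hoeffding's inequality gives $p_\varrho\le e^{-Jm/8}$. The theorem does not limit how often the exceptional images appear.

## 7. One Noise-Free Token Restores Stable Memorization

A layer *with a sink* has an extra frozen token $z_0=0$. Every softmax ranges over $j=0,\dots,J$, with trainable biases $c_{i0}$.

**Theorem 7.1 (Memorization with and without a sink).** *Let $P$ be uniform on $\{\pm1\}^{Jm}$, and let $y=x$, $\sigma\le1$, $J\ge2$ and $nJ\le\exp(10^{-4}m)$. If $m$ exceeds a universal constant, then with probability at least $0.9$ both statements hold.*

*(a) Some layer with a sink has $\widehat{\mathcal L}\le1$, $\mathcal L\ge m/4$ and $\lambda\le5m/(nJ)$.*

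*(b) Some layer (2), without a sink, has $\widehat{\mathcal L}\le12$ and $\mathcal L\ge m/4$.*

The proof is in Appendix F. For scale, the zero predictor has loss $m/2$.

Part (b) shows that the standard layer is expressive enough to memorize, so Theorem 4.2 is a consequence of stability. It imitates a silent head by two heads that cancel on most inputs. They cancel in the output, but by (5) both count toward the sharpness. Part (a) is the attention analogue of the single-example neurons of Liang et al. (2026a). With a sink, memorization becomes flatter as the dataset grows.

For fixed $J$, $\sigma$ and $\eta$, all BEoS layers without a sink thus generalize from $\mathrm{poly}(m)$ images. With a sink, the same guarantee requires $e^{\Omega(m)}$ images.

## 8. Discussion

For ReLU networks, the strength of implicit regularization depends on whether the patch cloud lets a unit isolate one example. For a softmax attention layer in which every token is noisy, isolation is impossible for algebraic reasons. This one fact controls the Hessian, the SGD trajectory and the sampler. It also suggests a diagnostic for larger models: test whether memorized images are carried by heads that attend to low-variance tokens on other inputs.

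The theory covers one attention layer per noise level. It does not cover feed-forward blocks, normalization, query biases, rotary embeddings or deterministic samplers. The polynomial factors are not optimized and diverge as $\sigma\to0$. We bound overfitting and make no claim that training reaches a small loss. Theorem 7.1 also points to an obstacle for depth, since an earlier layer can cancel the noise at one position and so create a sink.

## References

Bonnaire, T., Urfin, R., Biroli, G., and Mézard, M. Why diffusion models don't memorize: The role of implicit dynamical regularization in training. *NeurIPS*, 2025.

Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

Carlini, N. et al. Extracting training data from diffusion models. *USENIX Security*, 2023.

Chen, S. and Li, Y. Provably learning a multi-head attention layer. arXiv:2402.04084, 2024.

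Cohen, J., Kaur, S., Li, Y., Kolter, J. Z., and Talwalkar, A. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

Deora, P., Ghaderi, R., Taheri, H., and Thrampoulidis, C. On the optimization and generalization of multi-head attention. *TMLR*, 2024.

Ding, L., Drusvyatskiy, D., Fazel, M., and Harchaoui, Z. Flat minima generalize for low-rank matrix recovery. *Information and Inference*, 13, 2024.

Dudley, R. M. Central limit theorems for empirical measures. *Ann. Probab.*, 6, 1978.

Edelman, B., Goel, S., Kakade, S., and Zhang, C. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.

Favero, A., Sclocchi, A., and Wyart, M. Bigger isn't always memorizing: Early stopping overparameterized diffusion models. arXiv:2505.16959, 2025.

Guo, T. et al. Active-dormant attention heads: Mechanistically demystifying extreme-token phenomena in LLMs. arXiv:2410.13835, 2024.

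Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Kang, G., Liu, P., Qian, B., and Cheng, X. The noise-transmission burden of diffusion network: Why image prediction can outperform noise prediction. arXiv:2610.34834, 2026.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Li, T. and He, K. Back to basics: Let denoising generative models denoise. arXiv:2511.13720, 2025.

Liang, T., Qiao, D., Wang, Y.-X., and Parhi, R. Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. *NeurIPS*, 2025.

Liang, T., Singh, E., Parhi, R., Cloninger, A., and Wang, Y.-X. What architectural inductive bias makes diffusion models succeed? A perspective from the implicit regularization of gradient descent. *FoGen Workshop, ICML*, 2026a.

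Liang, T., Singh, E., Parhi, R., Cloninger, A., and Wang, Y.-X. Does sparse connectivity improve generalization? Convolutional networks below the edge of stability. arXiv:2603.04807, 2026b.

Liang, T., Cloninger, A., Parhi, R., and Wang, Y.-X. Generalization below the edge of stability: The role of data geometry. *ICLR*, 2026c.

Marion, P. and Wu, Y.-H. Understanding diffusion models requires rethinking (again) generalization. arXiv:2605.06077, 2026.

Mulayoff, R., Michaeli, T., and Soudry, D. The implicit bias of minima stability: A view from function space. *NeurIPS*, 2021.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Qiao, D., Zhang, K., Singh, E., Soudry, D., and Wang, Y.-X. Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes. *NeurIPS*, 2024.

Ran-Milo, Y. Attention sinks are provably necessary in softmax transformers: Evidence from trigger-conditional tasks. arXiv:2603.11487, 2026.

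Sagitova, M., Duranthon, O., and Zdeborová, L. Specialization of softmax attention heads: Insights from the high-dimensional single-location model. arXiv:2603.03993, 2026.

Stein, C. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1981.

Vaswani, A. et al. Attention is all you need. *NeurIPS*, 2017.

Wu, L. and Su, W. J. The implicit regularization of dynamical stability in stochastic gradient descent. *ICML*, 2023.

Wu, Y.-H., Marion, P., Biau, G., and Boyer, C. Taking a big step: Large learning rates in denoising score matching prevent memorization. *COLT*, 2025.

Xiao, G., Tian, Y., Chen, B., Han, S., and Lewis, M. Efficient streaming language models with attention sinks. *ICLR*, 2024.

## A. Proof of Theorem 3.2

Fix $x$ and $i$, and take expectations over $\epsilon$. The vector field $(2z_i-z_j)_j$ has divergence $(2-J)m$, and the log-density of $z$ has gradient $-\epsilon/\sigma$. Integration by parts gives

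$$\mathbb E[X_iF]=\mathbb E[FD_i] \tag{6}$$

whenever $F$ is locally Lipschitz and $F,\nabla F$ grow at most polynomially.

Apply (6) entrywise to $F=g_i\epsilon_i^\top$. Since $X_i\epsilon_i=z_i/\sigma$, equation (3) yields

$$\mathbb E[D_i\,g_i\epsilon_i^\top]=2\,\mathbb E[z_i\epsilon_i^\top]-\mathbb E[g_i\epsilon_i^\top]+\sigma^{-1}\mathbb E[g_iz_i^\top].$$

As $\mathbb E[z_i\epsilon_i^\top]=\sigma I$, this is (1).

The variable $D_i$ is the sum of the linear form $\sigma^{-1}\sum_j(2x_i-x_j)\cdot\epsilon_j$ and the centered version of the quadratic form

$$|\epsilon_i|^2+2\epsilon_i\cdot\sum_{j\ne i}\epsilon_j-\sum_{j\ne i}|\epsilon_j|^2.$$

These two parts are orthogonal, with variances at most $9JR^2/\sigma^2$ and $2m(3J-2)$. Hence $\mathbb E(D_i+1)^2\le9J\rho^2/\sigma^2$.

Gaussian hypercontractivity gives $\|q\|_4\le3\|q\|_2$ for polynomials of degree at most two (Janson, 1997). For a unit vector $u$, Hölder's inequality then gives

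$$\|u\cdot\Psi_i\|_2\le\frac1{2\sigma}\Big(3\cdot\frac{3\sqrt J\rho}\sigma\cdot3^{1/4}+\frac\rho\sigma\Big)\le\kappa .$$

Let $W=\sum_hW_h$ and $F_i=\sum_hW_hg_{h,i}$. By (1), $W=\mathbb E[F_i\Psi_i^\top]$, so

$$\|W\|_F^2=\mathbb E[F_i\cdot W\Psi_i]\le\kappa\,\|W\|_F\,(\mathbb E|F_i|^2)^{1/2}.$$

Thus $\|W\|_F^2\le\kappa^2\,\mathbb E|F_i|^2$. Averaging over $i$ and $x\sim\mu$ proves (4). ∎

## B. Proof of Theorem 4.1

The loss is a convex quadratic in $(V_h)_h$, so $\lambda(\theta)\ge0$. Move along $V_h+sO_h^\top$ with all other parameters fixed. This direction has squared length $t=\sum_h\|O_h\|_F^2$, and the network is affine in $s$. By (4),

$$\lambda(\theta)\,t\ge\Big\|\sum_hO_hO_h^\top g_h\Big\|_{P_n}^2\ge\frac1{\kappa^2}\Big\|\sum_hO_hO_h^\top\Big\|_F^2\ge\frac{t^2}{m\kappa^2}.$$

So $t\le m\kappa^2\lambda(\theta)$. The direction $O_h+sV_h^\top$ gives the same bound for $\sum_h\|V_h\|_F^2$. This proves (5).

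The converse follows from a lemma that holds with or without a sink. Let $r=f_\theta(z)-y$ and $N_h=\|O_h\|_F^2+\|V_h\|_F^2$.

**Lemma B.1 (Splitting heads).** *Form $\theta^{(k)}$ by replacing each head with $k$ copies that have matrices $O_h/\sqrt k$ and $V_h/\sqrt k$. Then $f_{\theta^{(k)}}=f_\theta$, and*

$$\limsup_{k\to\infty}\lambda(\theta^{(k)})\le\max_p\ \mathbb E\Big[\Big(\sum_h\sqrt{N_hp_h}\,|g_{h,i}|\Big)^2+|r_i|\sum_hp_h|g_{h,i}|\Big]. \tag{7}$$

*Here $p$ ranges over probability vectors, and the expectation is over $x\sim P_n$, the noise and a uniform position $i$.*

*Proof.* Take a unit direction in parameter space and denote derivatives along it by dots. Index the copies by $l$, and set $p_h=\sum_l(\|\dot O_{hl}\|_F^2+\|\dot V_{hl}\|_F^2)$, so that $\sum_hp_h\le1$. Then

$$\dot f_i=k^{-1/2}\sum_{h,l}(\dot O_{hl}V_h+O_h\dot V_{hl})g_{h,i}+k^{-1}\sum_{h,l}O_hV_h\dot g_{hl,i},$$

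$$\ddot f_i=2\sum_{h,l}\dot O_{hl}\dot V_{hl}g_{h,i}+2k^{-1/2}\sum_{h,l}(\dot O_{hl}V_h+O_h\dot V_{hl})\dot g_{hl,i}+k^{-1}\sum_{h,l}O_hV_h\ddot g_{hl,i}.$$

By Cauchy–Schwarz, the first terms of the two lines have norms at most $\sum_h\sqrt{N_hp_h}|g_{h,i}|$ and $\sum_hp_h|g_{h,i}|$. Every other term is at most $k^{-1/2}$ times a polynomial in $|z|$ that depends on $\theta$ but not on $k$ or the direction. The Hessian form equals $\mathbb E[|\dot f_i|^2+r_i\cdot\ddot f_i]$, and the resulting bound is increasing in $p$. ∎

Use $|g_{h,i}|\le\max_j|z_j|$, $\mathbb E\max_j|z_j|^2\le J\rho^2$ and $\mathbb E|r_i|^2=2\widehat{\mathcal L}$. By Cauchy–Schwarz, the right side of (7) is at most $J\rho^2N(\theta)+\rho\sqrt{2J\widehat{\mathcal L}(\theta)}$. ∎

## C. Proof of Theorem 4.2

### C.1. Covering Heads with Unbounded Weights

For two heads, let $d_z=\max_i\sum_j|\alpha_{ij}(z)-\alpha'_{ij}(z)|\le2$.

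**Lemma C.1.** *For every probability measure $\nu$ on $\mathbb R^{Jm}$ and every $\zeta\in(0,1/2]$, the heads have a $\zeta$-net in the pseudometric $\int d_z\,d\nu$ of log-cardinality at most $\Lambda^C\log(1/\zeta)$.*

*Proof.* Fix $k$ inputs and let $q=\lceil4J/\zeta\rceil$. Write $\ell_{ij}(z)$ for the logits. For each input and all $i,j,l$, record the signs, in $\{-,0,+\}$, of

$$\ell_{ij}(z)-\ell_{il}(z)-\log(s/q),\qquad s=1,\dots,q.$$

These are at most $kJ^3q$ affine functions of $(A,c)\in\mathbb R^{m^2+J^2}$. By the face count for hyperplane arrangements, they have at most $(2kJ^3q+1)^{m^2+J^2}$ sign patterns.

Two heads with the same pattern share a maximizing index $l$ in each row, by the case $s=q$. Their ratios $e^{\ell_{ij}-\ell_{il}}\in(0,1]$ agree within $1/q$ and sum over $j$ to at least one. Hence $d_z\le2J/q\le\zeta/2$ at all $k$ inputs.

We finish with the sampling argument of Dudley (1978). Suppose that $Q\ge2$ heads are pairwise more than $\zeta$ apart. Draw $k=\lceil16\zeta^{-2}\log Q\rceil$ inputs from $\nu$. By Hoeffding's inequality and a union bound, with positive probability all pairwise empirical distances exceed $\zeta/2$. The heads then have distinct patterns, so

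$$\log Q\le2\Lambda^2\log(C\Lambda^4\zeta^{-3}\log Q).$$

This gives $\log Q\le\Lambda^C\log(1/\zeta)$. A maximal separated set is the required net. ∎

### C.2. Uniform Convergence

A *feature* is one of the following functions of $(x,\epsilon)$: the constant $1$, a coordinate of $y$, or a coordinate of $g(z)$ for some head. Every feature, and every token norm $|z_j|$ or $|y_j|$, is bounded by

$$\mathsf e(\epsilon)=2\Lambda^2(1+|\epsilon|).$$

Let $\mathcal A(B)$ consist of the finite linear combinations of products of eight features whose coefficients have $\ell^1$ norm at most $B$. For a 1-Lipschitz $\phi:\mathbb R\to\mathbb R$, put

$$U_\phi(B)=\sup_{q\in\mathcal A(B)}\big|\mathbb E_{P_n,\epsilon}\,\phi(q)-\mathbb E_{P,\epsilon}\,\phi(q)\big|.$$

**Lemma C.2.** *We have $\mathbb E\,U_\phi(B)\le\Lambda^CB\sqrt{\log n/n}$. With probability at least $1-\delta$, $U_\phi(B)\le\Lambda^CB\sqrt{\log(n/\delta)/n}$.*

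*Proof.* Assume $\phi(0)=0$. Symmetrize with random signs $s_k$, and use Jensen's inequality to replace each noise average by one independent draw $\epsilon^k$. The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) removes $\phi$ at the cost of a factor two. Therefore

$$\mathbb E\,U_\phi(B)\le4B\;\mathbb E\sup_\pi\Big|\frac1n\sum_ks_k\,\pi(x^k,\epsilon^k)\Big|,$$

where $\pi$ ranges over products of eight features.

Apply Lemma C.1 to the empirical measure of the $n$ noisy inputs with $\zeta=n^{-2}$. Every head has a net element with $d_z\le1/n$ at every input. Substituting these elements changes each $\pi(x^k,\epsilon^k)$ by at most $8\mathsf e(\epsilon^k)^8/n$ and leaves $\exp(\Lambda^C\log n)$ possible products.

By the maximal inequality for finitely many sub-Gaussian variables, the expectation over the signs is at most

$$\Lambda^C\Big(\frac1n\sum_k\mathsf e(\epsilon^k)^{16}\Big)^{1/2}\sqrt{\frac{\log n}n}.$$

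Since $\mathbb E\,\mathsf e^{16}\le\Lambda^C$, the first claim follows. Changing one image changes $U_\phi(B)$ by at most $\Lambda^CB/n$, so McDiarmid's inequality gives the second. ∎

If $N(\theta)\le B$, then $\sum_h\|O_hV_h\|_F\le B/2$. Each coordinate of $f_\theta-y$ is then a combination of features with $\ell^1$ norm at most $m(1+B)$. So $|f_\theta-y|^2/(2J)$ belongs to $\mathcal A(m^3(1+B)^2)$. For each fixed $B$, with probability at least $1-\delta$,

$$\sup_{N(\theta)\le B}|\mathcal L(\theta)-\widehat{\mathcal L}(\theta)|\le\Lambda^C(1+B)^2\sqrt{\log(n/\delta)/n}. \tag{8}$$

By (5), taking $B=4m\kappa^2/\eta$ proves Theorem 4.2. ∎

## D. Proof of Theorem 5.2

For a parameter $\theta$ and a batch, let $r=(r^s_i)\in\mathbb R^{bJm}$ collect the residuals. The batch loss is $\ell=|r|^2/(2bJ)$. Define

$$G_h=\frac1{bJ}\sum_{s,i}r_i^s\,g_{h,i}(z^s)^\top,\qquad S_h=O_hO_h^\top+V_h^\top V_h .$$

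The update is $O_h^+=O_h-\eta G_hV_h^\top$ and $V_h^+=V_h-\eta O_h^\top G_h$. Hence

$$\omega:=\operatorname{tr}\sum_hO_h^+V_h^+=\sum_h\operatorname{tr}\big(O_hV_h-\eta S_hG_h+\eta^2G_hV_h^\top O_h^\top G_h\big). \tag{9}$$

We track the statistic $\chi=\ell+\omega^2$.

### D.1. One Step from a Large Norm

**Lemma D.1.** *Let Assumption 5.1 hold, and let the batch consist of i.i.d. images from $P$ with fresh noise. Let $Y\ge1$ and $\delta\in(0,1]$. If $\eta N(\theta)\ge(\Lambda bY/(\tau\delta))^C$, then $\mathbb P(\chi\le Y)\le\delta$.*

*Proof.* Put $\delta_1=\delta/5$. For fixed inputs $z^1,\dots,z^b$, equation (9) expresses $\omega$ as a polynomial $p(r)$ of degree at most two. The $(s,i)$ block of $\nabla p(0)$ is $-\eta F_i(z^s)/(bJ)$, where $F=\sum_hS_hg_h$.

**Step 1: the linear coefficient is large.** The matrix $\sum_hS_h$ is positive semidefinite with trace $N(\theta)$. Let $u$ be a unit eigenvector with eigenvalue $s_1\ge N(\theta)/m$. Put $\psi=u\cdot F_1/s_1$ and $w=u\cdot z_1$. Then $X_1w=w$, and (3) gives $X_1\psi=2w-\psi$.

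Let $[\psi]$ be the truncation of $\psi$ to $[-\gamma,\gamma]$. Applying (6) to $w[\psi]$ gives

$$\mathbb E\big[w[\psi]+w(2w-\psi)\mathbf 1_{|\psi|<\gamma}\big]=\mathbb E\big[w[\psi]D_1\big].$$

It follows that

$$2\,\mathbb E[w^2\mathbf 1_{|\psi|<\gamma}]\le\gamma\,\mathbb E\big[|w|(|D_1|+2)\big]\le\Lambda^C\gamma.$$

Given $x$, the variable $w$ is Gaussian with variance $\sigma^2$, so $\mathbb P(|w|\le\sigma\delta_1)\le\delta_1$. Thus $\mathbb P(|\psi|<\gamma)\le\delta_1+\Lambda^C\gamma/\delta_1^2$. Choose $\gamma=\delta_1^3\Lambda^{-C}$. With probability at least $1-2\delta_1$,

$$|\nabla p(0)|\ge\frac{\eta N(\theta)\gamma}{mbJ}. \tag{10}$$

**Step 2: the residual is random given the input.** Let $\xi=(\xi^1,\dots,\xi^b)$ be an independent standard Gaussian vector, and let $t=\delta_1\tau/(2b\Lambda^2)$. Replace each $(x^s,\epsilon^s)$ by $(x^s+t\xi^s,\epsilon^s-t\xi^s/\sigma)$. The law of the batch changes in total variation by at most

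$$bt\sqrt{Jm}\,(\tau^{-1}+\sigma^{-1})\le\delta_1 .$$

The inputs are unchanged, and $r$ becomes $r-\mu\xi$ with $\mu=at$. Note that $t/\Lambda\le|\mu|\le1$.

Except with probability $\delta_1$, we have $|\xi|^2\le bJm/\delta_1$. In that case, $\chi\le Y$ for the modified batch implies

$$|r|\le r_*:=\sqrt{2bJY}+\sqrt{bJm/\delta_1},\qquad|p(r-\mu\xi)|\le\sqrt Y.$$

**Step 3: anti-concentration.** Fix an original batch that satisfies (10) and $|r|\le r_*$. Let $Q$ be the symmetric matrix of the quadratic part of $p$. The variance of $p(r-\mu\xi)$ over $\xi$ is

$$v^2=\mu^2|\nabla p(r)|^2+2\mu^4\|Q\|_F^2 .$$

Since $\nabla p(0)=\nabla p(r)-2Qr$, we get $v\ge\mu^2|\nabla p(0)|/(1+2r_*)$.

The inequality of Carbery & Wright (2001) states that a nonzero polynomial $q$ of degree at most two in a standard Gaussian vector satisfies $\mathbb P(|q|\le\zeta\|q\|_2)\le C\sqrt\zeta$. Therefore

$$\mathbb P_\xi\big(|p(r-\mu\xi)|\le\sqrt Y\big)\le C(\sqrt Y/v)^{1/2}.$$

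By (10) and the hypothesis on $\eta N(\theta)$, this is at most $\delta_1$. The probabilities from the three steps sum to $5\delta_1=\delta$. ∎

### D.2. The First Iterate with Large Norm

Put $\delta_2=\delta/7$. By (4), $\widehat{\mathcal L}(\theta)\le M$ implies

$$\Big(\operatorname{tr}\sum_hO_hV_h\Big)^2\le m\kappa^2\big(\sqrt{2M}+\|y\|_{P_n}\big)^2\le\Lambda^{C_0}M \tag{11}$$

for a universal $C_0$, whatever the attention parameters are.

Let $Y=M/\delta_2+\Lambda^{C_0}M$. By Lemma D.1, we can choose $B=\Gamma^{C_1}/\eta$ with $C_1$ universal so that, for a population batch,

$$N(\theta)>B\quad\Longrightarrow\quad\mathbb P(\chi\le Y+1)\le\delta_2. \tag{12}$$

Let $t_*$ be the first time with $N(\theta_{t_*})>B$, and let $\chi_*$ be the statistic for the step taken from $\theta_{t_*}$. Suppose that some $t\le T$ has $\max_{s\le t+1}\widehat{\mathcal L}(\theta_s)\le M$ and $N(\theta_t)>B$. Then $t_*\le T$, and both $\widehat{\mathcal L}(\theta_{t_*})$ and $\widehat{\mathcal L}(\theta_{t_*+1})$ are at most $M$.

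Given the data and the past, the batch loss at time $t_*$ has mean $\widehat{\mathcal L}(\theta_{t_*})$. By Markov's inequality and (11), the event just described has probability at most

$$\delta_2+\mathbb P(t_*\le T,\ \chi_*\le Y). \tag{13}$$

**The initial step.** The first batch has distinct indices except with probability $b^2/n\le\delta_2$. Given distinct indices, it is a population batch independent of $\theta_0$. So (12) gives $\mathbb P(t_*=0,\ \chi_*\le Y)\le2\delta_2$.

**The overshoot.** Except with probability $\delta_2$, all noise vectors in the first $T$ batches have norm at most $\sqrt{Jm}+\sqrt{2\log(bT/\delta_2)}$. Let $\bar{\mathsf e}$ be the resulting bound on $\mathsf e$.

In a step from $N(\theta)\le B$, we then have $\|G_h\|_{\rm op}\le(1+B)\bar{\mathsf e}^2$. The update formulas give $N(\theta^+)\le(1+\eta\max_h\|G_h\|_{\rm op})^2B$. On this event, $1\le t_*\le T$ implies

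$$N(\theta_{t_*})\le B':=(\Gamma\eta^{-1}\log T)^{C_2}$$

for a universal $C_2$.

**From population batches to training batches.** Let $\phi(v)=\min\{1,(Y+1-v)_+\}$. Let $\Delta$ be the supremum, over $N(\theta)\le B'$, of the absolute difference between the means of $\phi(\chi)$ under a training batch and under a population batch.

Replace the $b$ samples one at a time. Fix $b-1$ of them, and let $\mathsf e'\ge1$ be the largest of their values of $\mathsf e$, with $\mathsf e'=1$ if $b=1$. As a function of the remaining sample, each entry of $G_h$ is a combination of products of two features, with $\ell^1$ norm at most $m(1+B')\mathsf e'^2$.

Also $\sum_h(\|O_hV_h\|_F+\|S_h\|_F)\le2B'$. By (9), $\omega$ has degree at most four in the features, and

$$\chi\in\mathcal A\big((\Lambda B'\mathsf e')^C\big).$$

This radius depends only on the noise of the fixed samples, which is independent of the training set. Lemma C.2 therefore gives

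$$\mathbb E\Delta\le b(\Lambda B')^C\sqrt{\log n/n}\le\delta_2,$$

where the last step uses the assumed lower bound on $n$.

The event $\{t_*=t\}$ and the iterate $\theta_t$ are determined before batch $t$ is drawn. These events are disjoint, so no union bound over time is needed. Conditioning on the data and the past, and using (12),

$$\mathbb P\big(1\le t_*\le T,\ N(\theta_{t_*})\le B',\ \chi_*\le Y\big)\le\delta_2+\mathbb E\Delta\le2\delta_2 .$$

Thus (13) is at most $6\delta_2$. Applying (8) at radius $B$ with failure probability $\delta_2$ completes the proof. ∎

## E. Proof of Theorem 6.1

We build a finite list of samplers that does not depend on the data. We then show that, for any admissible sampler, some member of the list extracts at least half of the same images.

Let $\mathbb Q$ be the path law of an admissible sampler, and let $E_x=\{|Z_{K+1}-x|\le\varrho\}$. Let $I$ index its $\gamma$-extractable training images, and assume $I\neq\emptyset$. Put $\nu_k=\mathbb Q(\cdot\mid E_{x^k})$ and $\nu=|I|^{-1}\sum_{k\in I}\nu_k$. Then $\nu_k\le\mathbb Q/\gamma$ and $\nu\le\mathbb Q/\gamma$.

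**Step 1: localization.** By induction, $Z_t$ is the sum of a vector with token norms at most $R$ and a vector with law $\mathcal N(0,\sigma_t^2I)$. Let

$$\Omega=[-w,w]^{Jm},\qquad w=R+\sigma_1\sqrt{2\log(32KJm/\gamma)}.$$

Then $\nu(Z_t\notin\Omega)\le1/(16K)$.

The initial law and each Gaussian transition have variance at least $\Lambda^{-3}$, so the $\mathbb Q$-density of $Z_t$ is at most $\Lambda^{2Jm}$. On $\Omega$, the $\nu$-law of $Z_t$ is therefore at most $D_0=(2w\Lambda^2)^{Jm}/\gamma$ times the uniform law.

Write $\|F\|_*^2=\mathbb E_\nu[|F(Z_t)|^2\mathbf 1_{Z_t\in\Omega}]$ and $\iota=\Lambda^{-6}$.

**Step 2: a finite list.** The network $f_{\theta^t}$ is a convex combination of functions $Wg$, where $g$ is a head and $\|W\|_F\le B$. Each is bounded by $B\sqrt{Jm}\,w$ on $\Omega$. Sample from this combination, as in Maurey's argument (Pisier, 1981). Some average of

$$\lceil4B^2Jmw^2/\iota^2\rceil\le\Lambda^CB^2\log(1/\gamma)$$

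such functions is within $\iota/2$ of $f_{\theta^t}$ in $\|\cdot\|_*$.

Round each $W$ to a fixed net of the Frobenius ball of radius $B$, with accuracy $\iota/(4\sqrt{Jm}\,w)$. Round each head to the net of Lemma C.1 for the uniform law on $\Omega$, with $\zeta=\iota^2/(32B^2Jmw^2D_0)$. Each rounding costs at most $\iota/4$ in $\|\cdot\|_*$, where the second uses $d_z^2\le2d_z$.

We obtain networks $f'_t$ with $\|f_{\theta^t}-f'_t\|_*\le\iota$. The possible tuples $(f'_t)_{t\le K}$ form a data-independent list of log-cardinality

$$\mathcal H\le\Lambda^CB^2\log^2(B/\gamma).$$

**Step 3: change of measure.** Let $\hat x'_t$ and $\mathbb Q'$ be the denoisers and path law defined by $(f'_t)$. Set

$$v_t=\frac{\sqrt{1-\beta_t}}{\sigma_{t+1}}(\hat x_t-\hat x'_t)(Z_t),\qquad\mathcal V=\sum_t|v_t|^2 .$$

Projection is 1-Lipschitz, so $|v_t|\le\Lambda^2|f_{\theta^t}-f'_t|(Z_t)$. Markov's inequality and Step 1 give

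$$\nu\big(|f_{\theta^t}-f'_t|(Z_t)>\Lambda^{-3}\big)\le\frac1{16K}+\Lambda^{-6}\le\frac1{8K}.$$

Hence $\nu(\mathcal V>1)\le1/8$, and at least half of the indices $k\in I$ have $\nu_k(\mathcal V>1)\le1/4$.

The variable $\mathcal E=\exp(\sum_tv_t\cdot\xi_t-\mathcal V/2)$ has $\mathbb Q$-mean one, and the Gaussian transition densities give $d\mathbb Q/d\mathbb Q'=\mathcal Ee^{\mathcal V}$. Also $\nu_k(\mathcal E>4/\gamma)\le1/4$. For the indices just selected,

$$\mathbb Q'(E_{x^k})\ge\frac\gamma{4e}\,\mathbb Q\big(E_{x^k},\ \mathcal V\le1,\ \mathcal E\le4/\gamma\big)\ge\frac{\gamma^2}{8e}\ge\frac{\gamma^2}{22}.$$

**Step 4: counting.** Fix $\mathbb Q'$ in the list. By Fubini's theorem, $\mathbb E_{x\sim P}\,\mathbb Q'(E_x)\le p_\varrho$. So the set of $x$ with $\mathbb Q'(E_x)\ge\gamma^2/22$ has $P$-mass $\pi\le22p_\varrho/\gamma^2$.

The number $S$ of training images in this set is binomial, and $\mathbb Ee^S\le e^{2n\pi}$. With probability at least $1-\delta$, every member of the list therefore has $S\le2n\pi+\mathcal H+\log(1/\delta)$. Step 3 gives $|I|\le2S$ for some member, which proves the theorem. ∎

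## F. Proof of Theorem 7.1

Let $w$ range over the $n_0=nJ$ training tokens, and put $u_w=w/\sqrt m$. Write $i'$ for the cyclic successor of position $i$. Below, $o(\cdot)$ refers to $m\to\infty$, uniformly in the other parameters.

By Hoeffding's inequality, $|u_w\cdot w'|\le\sqrt m/8$ for all pairs of tokens with distinct indices, except with probability $n_0^2e^{-m/128}=o(1)$. The average of $(u_{x_i^k}\cdot x^k_{i'})^2$ over $(k,i)$ has mean one, so it is at most $20$ with probability at least $0.95$. Fix a dataset with both properties.

Call the noise *regular* if $|u_w\cdot\epsilon_j|\le\sqrt m/16$ for all $w$ and $j$. This fails with probability at most $2n_0^2e^{-m/512}$. Each integrand in the training-loss and sharpness estimates below has $L^2$ norm at most $Cmn_0^2$. Irregular noise therefore contributes at most $Cmn_0^3e^{-m/1024}=o(1/n_0)$.

Both constructions use a logit scale $\beta\to\infty$. By dominated convergence, the two losses and the right side of (7) converge to their values for the limiting heads. It suffices to prove strict inequalities in the limit.

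**Part (a).** Use one head for each $w$, with $O_w=u_w$, $V_w=u_w^\top$ and $A_w=\beta u_wu_w^\top$. Set $c_{ii}=0$, $c_{i0}=\beta m/4$, and $c_{ij}=-\beta^2$ otherwise. Almost everywhere,

$$g_{w,i}(z)\to\mathbf 1_w\,z_i,\qquad\mathbf 1_w=\mathbf 1\{|u_w\cdot z_i|>\sqrt m/2\}.$$

On a training image with regular noise, the only open gate at position $i$ is that of $w=x_i$. The residual is $\sigma(u_w\cdot\epsilon_i)u_w$, so $\widehat{\mathcal L}\le1/2+o(1)$.

On a fresh image, $u_w\cdot z_i$ is sub-Gaussian with variance proxy at most two. All gates at position $i$ are closed except with probability $2n_0e^{-m/16}$. Hence $\mathcal L\ge(1-o(1))m/2$.

Let $k_i$ be the number of open gates at position $i$. Since $N_w=2$, Cauchy–Schwarz bounds the right side of (7) by

$$\max_w\mathbb E\big[\mathbf 1_w\,(2k_i|z_i|^2+|r_i||z_i|)\big].$$

Under regular noise, gate $w$ opens only when its own token is drawn, which has probability $1/n_0$, and then $k_i=1$. As $\mathbb E|z_i|^2\le2m$, the maximum is at most $(4m+\sqrt{2m}+o(1))/n_0<5m/n_0$. Choose $\beta$ large and apply Lemma B.1.

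**Part (b).** Use two heads for each $w$. The first has $OV=u_wu_w^\top$, $A=\beta u_wu_w^\top$, $c_{ii}=0$, $c_{ii'}=\beta m/4$, and $c_{ij}=-\beta^2$ otherwise. The second has $OV=-u_wu_w^\top$, $A=0$, $c_{ii'}=\beta$, and $c_{ij}=0$ otherwise. Their sum converges almost everywhere to

$$\mathbf 1\big\{(u_w\cdot z_i)\,\big(u_w\cdot(z_i-z_{i'})\big)>m/4\big\}\;u_wu_w^\top(z_i-z_{i'}).$$

Take a training image with regular noise. For $w=x_i$, the product inside the indicator is at least $\frac{15}{16}\cdot\frac{12}{16}m>m/4$. For every other $w$, it is at most $\frac3{16}\cdot\frac{20}{16}m<m/4$.

The residual thus has norm $|u_{x_i}\cdot(\sigma\epsilon_i-\sigma\epsilon_{i'}-x_{i'})|$, and $\widehat{\mathcal L}\le\sigma^2+10+o(1)<12$.

On a fresh image, an open gate requires $\max\{|u_w\cdot z_i|,|u_w\cdot z_{i'}|\}>\sqrt{m/8}$. This happens for some $w$ with probability at most $4n_0e^{-m/32}$. Hence again $\mathcal L\ge(1-o(1))m/2>m/4$. ∎
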